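\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{\textbf{Optimal convergence rates for linear combinations of powered extremes from Maxwell distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Let $M_n$ be the maximum of $n$ independent Maxwell variables. For every fixed $k$, we show that the least Kolmogorov distance between the law of $a+a_1M_n^{t_1}+\dots+a_kM_n^{t_k}$ and the Gumbel law, over all real coefficients and power indices, is asymptotic to a constant times $(\log n)^{-3k}$. The constant and the asymptotic form of the optimal indices are identified, and the same is done in total variation. When the indices do not depend on $n$ and a logarithmic term is allowed, the best order is $(\log n)^{-2k}$. For a single positive power, the known pointwise expansions of the distribution and the density are extended to all orders, uniformly on the real line. The optimal rates also hold for normal samples.
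\end{quote}

\section{Introduction}
\label{sec1}

A classical question of extreme value theory is how fast the maximum $M_n$ of a sample approaches its limit law, and how this depends on the normalization. General rates were given by Smith \cite{Smith} and de Haan and Resnick \cite{HR}. For normal samples, Hall \cite{Hall79} proved that $1/\log n$ is the best order under linear normalization, Nair \cite{Nair} obtained expansions, and Lei et al.\ \cite{Lei} computed exact constants for particular normalizations. Hall \cite{Hall80} found that the powered extreme $|M_n|^t$ converges at the rate $(\log n)^{-2}$ when $t=2$. Expansions for powered extremes were then derived by Zhou and Ling \cite{ZL} for the normal distribution and by Lu and Peng \cite{LP} for the general error distribution. Other transformations have also been used. Wadsworth et al.\ \cite{WTJ} proposed a Box--Cox index that depends on $n$ and cancels the leading error, and Shekhawat \cite{Shek} built transformations from the leading term of the tail. Zhu and Xiao \cite{ZX} reached the rate $(\log n)^{-3}$ by a monotone transformation of the squared normal extreme.

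For the Maxwell distribution, the linear case was treated by Liu and Liu \cite{LL}. Huang et al.\ \cite{Huang} expanded the distribution and the density of the normalized $M_n^t$, with two correction terms, at a fixed point and for a fixed index $t>0$. Their rate is $1/\log n$ for $t\ne2$ and $(\log n)^{-2}$ for $t=2$.

Our purpose is to determine how much can be gained from powered extremes. Some restriction on the transformation is needed, since the quantile transformation makes $M_n$ exactly Gumbel, and we restrict only the number $k$ of powers. We first extend the expansions of \cite{Huang} to all orders and make them uniform. We then prove that, for fixed $k$, the least error attainable with $k$ powers has exact order $(\log n)^{-3k}$, and we find the constant. Thus one power gives the order that \cite{ZX} obtained in the normal case, and two powers already give $(\log n)^{-6}$. The lower bound assumes neither that the indices are bounded nor that the transformation is monotone.

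Throughout, $X_1,X_2,\dots$ are independent with common cumulative distribution function (cdf) $F$, and $M_n=\max_{i\le n}X_i$. Except in Theorem \ref{th.4} and Remark \ref{re.4}, $F$ is the Maxwell distribution with scale $\sigma>0$, whose probability density function (pdf) is
\begin{align}\label{eq.pdf}
f(x)=\sqrt{\frac2\pi}\,\frac{x^2}{\sigma^3}\exp\Big(-\frac{x^2}{2\sigma^2}\Big),\quad x>0.
\end{align}
As in \cite{LL,Huang}, let $b_n\to\infty$ solve
\begin{align}\label{eq.bn}
\sqrt{\frac\pi2}\,\frac{\sigma}{b_n}\exp\Big(\frac{b_n^2}{2\sigma^2}\Big)=n,\qquad\mbox{and put}\qquad \e=\e_n=\frac{2\sigma^2}{b_n^2}\sim\frac1{\log n}.
\end{align}
We write $\Lambda(x)=\exp(-e^{-x})$. The Kolmogorov and total variation errors of a transformation $g$ are
\[
\Delta_n(g)=\sup_{x\in\R}|\PP(g(M_n)\le x)-\Lambda(x)|,\qquad
\Delta_n^*(g)=\sup_{B\ \mathrm{Borel}}\Big|\PP(g(M_n)\in B)-\int_Bd\Lambda\Big|.
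\]

Section \ref{sec2} contains the lemmas and their proofs. The theorems are stated in Section \ref{sec3}, their constants are evaluated in Section \ref{sec4}, and they are proved in Section \ref{sec5}.

\section{Auxiliary results}
\label{sec2}

Below, $n$ is large and ``smooth'' means $C^\infty$. A quantity is \emph{negligible} if it is $O(\e^K)$ for every $K$; an example is $1/n$. In smooth functions, $\e$ also serves as a free real variable.

We begin with an exact tail representation. Let $\alpha=1/2$ (other values occur in Theorem \ref{th.4}), and put
\[
A(w)=\int_0^\infty(1+wu)^\alpha e^{-u}\,du,\quad w\ge0 .
\]
We extend $A$ to a smooth positive function on $\R$ by giving $v\mapsto(1+v)^\alpha$, $v\ge0$, a smooth positive continuation that is constant for $v\le-1$. The $j$th Taylor coefficient of $A$ at $0$ is $\alpha(\alpha-1)\cdots(\alpha-j+1)$. The function
\begin{align}\label{eq.Phi}
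\Phi(\e,s)=-\e\log A(\e)+\int_0^s\frac{e^u}{A(\e e^{-u})}\,du
\end{align}
is smooth on $\R^2$, and $\Phi(\e,s)=s+O(\e^2+s^2)$ at the origin.

\begin{lemma}\label{le.1}
For all real $s$,
\begin{align}\label{eq.tail}
-\log\big\{n[1-F(b_ne^{s/2})]\big\}=\frac{e^s-1}{\e}-\alpha s-\log A(\e e^{-s})=\frac{\Phi(\e,s)}{\e}.
\end{align}
Hence $\PP(M_n\le b_ne^{s/2})=\Lambda_n(\Phi(\e,s)/\e)$, where $\Lambda_n(y)=(1-e^{-y}/n)^n$. Moreover,
\begin{align}\label{eq.pois}
\sup_{y>-\log n}\big(|\Lambda_n(y)-\Lambda(y)|+|\Lambda_n'(y)-\Lambda'(y)|\big)=O(1/n).
\end{align}
\end{lemma}

\noindent\textbf{Proof.} For $x=b_ne^{s/2}$ and $y=x^2/(2\sigma^2)=e^s/\e$, (\ref{eq.pdf}) gives
\[
1-F(x)=\frac2{\sqrt\pi}\int_y^\infty v^\alpha e^{-v}dv=\frac2{\sqrt\pi}\,y^\alpha e^{-y}A(1/y).
\]
Since (\ref{eq.bn}) reads $(2/\sqrt\pi)\,n\e^{-\alpha}e^{-1/\e}=1$, the first equality follows. The display also shows that $-\log(1-F)$ has derivative $1/A(1/y)$ in $y$. As $dy/ds=y$, this gives the second equality. Finally, (\ref{eq.pois}) follows from the inequalities
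\[
0\le e^{-\tau}-\Big(1-\frac\tau n\Big)^n\le\frac{\tau^2e^{-\tau}}n,\qquad
0\le\Big(1-\frac\tau n\Big)^{n-1}-\Big(1-\frac\tau n\Big)^n\le\frac{\tau e^{-\tau/2}}n,
\]
which hold for $0\le\tau\le n$ and $n\ge2$. \qed

\begin{lemma}\label{le.2}
The Taylor coefficients $h_j$ of $1/A$ at $0$ satisfy
\begin{align}\label{eq.h}
h_0=1,\qquad h_j=-(j-1+\alpha)h_{j-1}-\sum_{i=1}^{j-1}h_ih_{j-i}\quad(j\ge1).
\end{align}
If $-1<\alpha\le1$ and $\alpha\neq0$, none of them is zero.
\end{lemma}

\noindent\textbf{Proof.} As formal series, $A=1+\alpha wA-w^2A'$. So $h=1/A$ satisfies $h=h^2+\alpha wh+w^2h'$, which is (\ref{eq.h}). If $0<\alpha\le1$, then $A(-w)=1-\alpha B(w)$, where
\[
B(w)=w+(1-\alpha)w^2+(1-\alpha)(2-\alpha)w^3+\cdots
\]
has nonnegative coefficients. The geometric series gives $(-1)^jh_j\ge\alpha^j>0$. If $-1<\alpha<0$, put $\tilde h_j=(-1)^{j-1}h_j$. Then $\tilde h_1=-\alpha>0$ and $\tilde h_j=(j-1+\alpha)\tilde h_{j-1}+\sum_{i=1}^{j-1}\tilde h_i\tilde h_{j-i}$ for $j\ge2$, so $\tilde h_j>0$ for all $j\ge1$. \qed

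\medskip
The next lemma turns a Taylor expansion of the transformation into a uniform expansion of the law. Let $G$ be smooth near the origin, with $G(\e,s)=s+O(\e^2+s^2)$, and let $s(\e,z)$ be the local solution of $G(\e,s)=z$. Then $\Theta(\e,z)=\Phi(\e,s(\e,z))$ is smooth and equals $z+O(\e^2+z^2)$. Let $\theta_i(x)$ be the homogeneous part of degree $i+1$ of its Taylor series, evaluated at $(1,x)$. Thus $\Theta(\e,\e x)/\e$ has the expansion $x+\sum_{i\ge1}\theta_i(x)\e^i$. Put
\begin{align}\label{eq.H}
H_0=\Lambda,\qquad H_i=\sum_{j=1}^i\frac{\Lambda^{(j)}}{j!}\sum_{\substack{i_1+\dots+i_j=i\\ i_1,\dots,i_j\ge1}}\theta_{i_1}\cdots\theta_{i_j}\quad(i\ge1).
\end{align}

\begin{lemma}\label{le.3}
Let $g_n$ be real analytic on $(0,\infty)$, with $g_n(b_ne^{s/2})=G(\e,s)/\e$ for $s$ in a fixed neighbourhood of $0$. Let $f_n$ be the pdf of $g_n(M_n)$. For every fixed $K\ge0$,
\begin{align}
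\sup_{x\in\R}\Big|\PP(g_n(M_n)\le x)-\sum_{i=0}^KH_i(x)\e^i\Big|&=O(\e^{K+1}),\label{eq.cdf}\\
\int_\R\Big|f_n(x)-\sum_{i=0}^KH_i'(x)\e^i\Big|\,dx&=O(\e^{K+1}).\label{eq.L1}
\end{align}
If $g_n$ is increasing on $(0,\infty)$, the integrand in (\ref{eq.L1}) is $O(\e^{K+1})$ uniformly for $|x|\le\omega:=\e^{-1/2}$. If $G$ depends smoothly on further parameters, all bounds are uniform on compact sets of them.
\end{lemma}

\noindent\textbf{Proof.} The pdf exists because $g_n$ is analytic and not constant. Put $\eta(x)=\Theta(\e,\e x)/\e-x$. Taylor's formula for $\Theta$ and $\partial_z\Theta$ gives, for $|x|\le\omega$,
\begin{align}\label{eq.eta}
\Big|\eta(x)-\sum_{i=1}^K\theta_i(x)\e^i\Big|+\Big|\eta'(x)-\sum_{i=1}^K\theta_i'(x)\e^i\Big|\le C\e^{K+1}(1+|x|)^{K+2}.
\end{align}
Taking $K=0$ shows that $|\eta|+|\eta'|\le C\e(1+|x|)^2\le C_0$ there.

Let $\Omega_n$ be the event that $s(\e,-\e\omega)\le2\log(M_n/b_n)\le s(\e,\e\omega)$. By Lemma \ref{le.1}, its complement has probability at most $\Lambda(C_0-\omega)+1-\Lambda(\omega-C_0)+O(1/n)$, which is negligible. The function $g_n$ increases from $-\omega$ to $\omega$ on the corresponding interval. Hence the measure $\PP(\{g_n(M_n)\in\cdot\}\cap\Omega_n)$ is carried by $[-\omega,\omega]$ and has density
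\[
\tilde f_n(x)=\frac d{dx}\Lambda_n(x+\eta(x))=\Lambda'(x+\eta(x))(1+\eta'(x))+O(1/n).
\]
For $j\ge1$ we have $\sup_{|u|\le C_0}|\Lambda^{(j)}(x+u)|\le C_je^{-|x|}$. Expand $\Lambda'(x+\eta)$ to order $K$ in $\eta$, insert (\ref{eq.eta}), and absorb the polynomial factors in $e^{-|x|/2}$. Since (\ref{eq.H}) lists the coefficients of the formal series $\Lambda(x+\sum\theta_i\e^i)$, we obtain
\[
\tilde f_n(x)=\sum_{i=0}^KH_i'(x)\e^i+O(\e^{K+1}e^{-|x|/2}+1/n),\quad|x|\le\omega .
\]
The integrals of $|H_i'|$ over $|x|>\omega$ are negligible. This proves (\ref{eq.L1}), and integration gives (\ref{eq.cdf}). If $g_n$ is increasing everywhere, then $f_n=\tilde f_n$ on $[-\omega,\omega]$. All constants depend only on bounds for finitely many derivatives of $G$ near the origin, which gives the last assertion. \qed

\medskip
On a logarithmic scale, combinations of powers are exponential sums. Put $E(\lambda,s)=\int_0^se^{\lambda u}du$, and let $\cE_k$ be the set of functions $a+\sum_{i=1}^ka_iE(\lambda_i,\cdot)$ with real $a,a_i,\lambda_i$. This set is stable under differentiation and affine changes of variable. By Rolle's theorem, a nonzero member has at most $k$ real zeros.

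Write $\|q\|_U=\sup_U|q|$. We use two inequalities of Borwein and Erd\'elyi, of Bernstein type \cite{BE96} and of Remez type \cite{BE00}. For $q\in\cE_k$, $d,B>0$ and $U=[y-d,y+d]$,
\begin{align}
|q'(y)|&\le 2k\,d^{-1}\|q\|_U,\label{eq.bern}\\
|q(y)|&\le e^{ck}B\quad\mbox{if }\{x\in U:|q(x)|>B\}\mbox{ has measure at most }d/2,\label{eq.remez}
\end{align}
where $c$ is an absolute constant. They are stated there for $a+\sum a_ie^{\lambda_ix}$, and linear terms are included by letting an exponent tend to zero.

\begin{lemma}\label{le.4}
~\\
(i) Let $U_0\subset U_1\subset\operatorname{int}U_2$, where the $U_i$ are compact intervals of positive length. There is $\tau\in(0,1)$ such that $\|q\|_{U_1}\le2\|q\|_{U_0}^\tau\|q\|_{U_2}^{1-\tau}$ for all $q\in\cE_k$.\\
(ii) The function $\chi=\Lambda^{-1}\circ(1-\Lambda)$ is not a locally uniform limit on $\R$ of members of $\cE_k$.
\end{lemma}

\noindent\textbf{Proof.} (i) Let $d$ be the distance from $U_1$ to the complement of $U_2$. Applying (\ref{eq.bern}) $j$ times with step $d/j$ gives $\|q^{(j)}\|_{U_1}\le(2kj/d)^j\|q\|_{U_2}$. The function $q$ is entire and $j^j\le e^jj!$. Its Taylor series therefore gives $|q|\le2\|q\|_{U_2}$ on $V=\{z\in\mathbb C:\operatorname{dist}(z,U_1)<d/(11k)\}$. The harmonic measure of $U_0$ in $V\setminus U_0$ is bounded below on $U_1\setminus U_0$ by some $\tau\in(0,1)$. The two-constants theorem, that is, the maximum principle for $\log|q|$, gives the claim.

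(ii) Suppose that $q_n\to\chi$ locally uniformly. By (\ref{eq.bern}) for $q_n-q_{n'}\in\cE_{2k}$, all derivatives converge as well. Each $q_n$ solves a homogeneous linear differential equation of order $k+1$ with constant coefficients. Normalize the coefficient vectors to length one and take a convergent subsequence. Then $\chi$ solves a nontrivial equation of this kind, so it extends to an entire function, and $\Lambda(\chi(z))=1-\Lambda(z)$ on $\mathbb C$. The right side vanishes when $e^{-z}=2\pi i$, while the left side has no zeros. This is a contradiction. \qed

\medskip
A transformation that is not monotone could move mass from the tails to the centre. The next lemma limits this effect. Put
\[
Z_n=\frac2\e\log\frac{M_n}{b_n},\qquad\psi_n(x)=\frac{\Phi(\e,\e x)}\e,\qquad\ell=\log\frac1\e,\qquad I_c=[-\log(c\ell),\,c\ell].
\]
The cdf of $Z_n$ is $\Lambda_n\circ\psi_n$. For fixed $c>0$ and $x\in I_c$ we have $\psi_n(x)=x+O(\e\ell^2)$, $\psi_n'(x)=1+O(\e\ell)$, $e^{-x}\le c\ell$ and $\Lambda'(x)\ge\e^c/2$. By (\ref{eq.pois}),
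\begin{align}\label{eq.Ic}
\mbox{the pdf of }Z_n\mbox{ is at least }\e^c/3\mbox{ on }I_c,\qquad\PP(Z_n\notin I_c)=O(\e^c).
\end{align}
Also, for $c<c'$, the interval $I_{c'}$ contains the neighbourhood of $I_c$ of fixed radius $\log(c'/c)$.

\begin{lemma}\label{le.5}
Fix $k$ and $\nu\ge1$. Suppose that, along an infinite set of $n$, $q_n\in\cE_k$ and
\begin{align}\label{eq.hyp}
\sup_{y\in\R}|\PP(q_n(Z_n)\le y)-\Lambda(y)|=O(\e^\nu).
\end{align}
Then $q_n(x)-\psi_n(x)=O(\e^{\nu-1/2})$ along this set, for every fixed $x$.
\end{lemma}

\noindent\textbf{Proof.} Let $c_i=\nu-2^{-i}$ for $i=1,2,3$.

\emph{Step 1: bounds.} By (\ref{eq.hyp}), $\PP(|q_n(Z_n)|>\nu\ell)=O(\e^\nu)$. By (\ref{eq.Ic}), the set $\{x\in I_{c_3}:|q_n(x)|>\nu\ell\}$ has measure $O(\e^{1/8})$. So (\ref{eq.remez}), followed by two applications of (\ref{eq.bern}), gives
\[
\|q_n\|_{I_{c_2}}=O(\ell),\qquad\|q_n''\|_{I_{1/3}}=O(\ell).
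\]

\emph{Step 2: monotonicity on $I_{1/3}$.} Suppose that $q_n'$ vanishes at a point of $I_{1/3}$. Then $q_n$ maps a subinterval of $I_{1/3}$ of length $\e^{1/2}$ into an interval of length $O(\e\ell)$. The probability that $q_n(Z_n)$ lies in the latter is at least $\e^{5/6}/3$ by (\ref{eq.Ic}), and is $O(\e\ell)$ by (\ref{eq.hyp}). This is impossible for large $n$, so $q_n$ is strictly monotone on $I_{1/3}$.

If $q_n$ is decreasing there, (\ref{eq.hyp}) at $y=q_n(x)$ gives $\Lambda(q_n(x))=1-\Lambda(x)+O(\e^{1/3})$ uniformly on $I_{1/3}$. By Lemma \ref{le.4}(ii), this happens for only finitely many $n$. So $q_n$ is increasing, and $\Lambda(q_n(x))=\Lambda(x)+O(\e^{1/3})$ uniformly on $I_{1/3}$. Since $\Lambda'\ge\e^{1/4}/2$ on $I_{1/4}$, the function $\bar q_n(x)=q_n(x)-x$, which lies in $\cE_{k+1}$, satisfies
\[
\|\bar q_n\|_{I_{1/6}}=O(\e^{1/12}),\qquad\|\bar q_n\|_{I_{c_2}}=O(\ell).
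\]

\emph{Step 3: extension to $I_{c_1}$.} Apply Lemma \ref{le.4}(i) to $y\mapsto\bar q_n(\ell y)$ with the intervals $[\frac1{12},\frac16]$, $[\frac1{12},c_1]$ and $[\frac1{24},c_2]$. Apply it also to $y\mapsto\bar q_n(-\log\ell-y)$, with the images of these intervals under the logarithm. The two applications cover $I_{c_1}\setminus I_{1/6}$. Hence $\|\bar q_n\|_{I_{c_1}}=O(\e^{\tau/12}\ell)\to0$ for some $\tau>0$.

\emph{Step 4: conclusion.} Fix $x$. For large $n$ and $z\in I_{c_1}$, we have $q_n(z)\le q_n(x)$ if and only if $z\le x$. This follows from Step 2 when $|z-x|\le1$ and from Step 3 otherwise. Thus (\ref{eq.Ic}) and (\ref{eq.hyp}) give $\Lambda(q_n(x))=\Lambda(\psi_n(x))+O(\e^{c_1})$. Since $\psi_n(x)\to x$ and $\Lambda'(x)>0$, the result follows. \qed

\medskip
We now introduce the transformations to be optimized. Fix a finite set $T\subset\R$ and an integer $r\ge0$ with $|T|+r\ge1$. Let $\cG(T,r)$ consist of all functions
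\[
g(x)=a+\sum_{t\in T\cup T'}a_tx^{[t]},\qquad a,a_t\in\R,\quad T'\subset\R\setminus T,\quad|T'|\le r,
\]
where $x^{[t]}=x^t$ for $t\ne0$ and $x^{[0]}=\log x$. We call the indices in $T$ \emph{prescribed} and those in $T'$ \emph{free}.

List the integers $j\ge0$ with $2-2j\notin T$ in increasing order. Let $J$ be the set of the first $r$ of them, and let $m$ be the next one. Put
\begin{align}\label{eq.N}
N=|T|+2r+1,\qquad\nu=m+N-1,\qquad W(z)=\prod_{t\in T}\Big(z-\frac t2\Big)\prod_{j\in J}(z-1+j)^2,
\end{align}
\begin{align}\label{eq.kappa}
\kappa=\frac{h_mW(1-m)}{N!},\qquad w_j=\frac{2h_mW(1-m)}{(j-m)\,h_j\,W''(1-j)}\quad(j\in J).
\end{align}
By Lemma \ref{le.2}, $\kappa$ and the $w_j$ are well defined and nonzero.

\begin{lemma}\label{le.6}
There is a smooth function $D(\e,s;\zeta)$ of $(\e,s)\in\R^2$ and
\[
\zeta=\big(a,(a_t)_{t\in T},(u_j,v_j)_{j\in J}\big)\in\R^N
\]
with the following properties.\\
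(i) For all $n$ and $\zeta$, the function $g_{n,\zeta}$ defined by
\[
\e\,g_{n,\zeta}(b_ne^{s/2})=\Phi(\e,s)+\e^mD(\e,s;\zeta)
\]
lies in $\cG(T,r)$. For bounded $\zeta$ and large $n$, its free indices are $2-2j+2\e^{m-j}v_j$, $j\in J$, and their coefficients are nonzero.\\
(ii) The map $\zeta\mapsto(\partial_s^iD(0,0;\zeta))_{0\le i<N}$ is an affine bijection of $\R^N$. At its zero $\zeta_0$ we have $\partial_s^ND(0,0;\zeta_0)=-N!\,\kappa$ and $v_j=w_j$.
\end{lemma}

\noindent\textbf{Proof.} (i) Write $1/A(w)=\sum_{j<m}h_jw^j+w^mR(w)$, where $R$ is smooth and $R(0)=h_m$. By (\ref{eq.Phi}),
\[
\Phi(\e,s)=\Phi(\e,0)+\sum_{j<m}h_j\e^jE(1-j,s)+\e^m\int_0^se^{(1-m)u}R(\e e^{-u})\,du .
\]
With $\lambda_j=1-j+\e^{m-j}v_j$, define
\begin{align*}
D={}&a+\sum_{t\in T}a_tE(t/2,s)-\int_0^se^{(1-m)u}R(\e e^{-u})\,du\\
&+\sum_{j\in J}h_j\Big[u_jE(\lambda_j,s)+v_j\int_0^1\partial_\lambda E(1-j+\tau\e^{m-j}v_j,s)\,d\tau\Big].
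\end{align*}
This function is smooth, and
\begin{align*}
\Phi+\e^mD={}&\Phi(\e,0)+\e^ma+\e^m\sum_{t\in T}a_tE(t/2,s)+\sum_{j<m,\ j\notin J}h_j\e^jE(1-j,s)\\
&+\sum_{j\in J}h_j\e^j(1+\e^{m-j}u_j)E(\lambda_j,s).
\end{align*}
If $j<m$ and $j\notin J$, then $2-2j\in T$. For $x=b_ne^{s/2}$, the function $E(t/2,s)$ is affine in $x^{[t]}$. This proves (i).

(ii) The function $D(0,\cdot\,;\zeta)$ is affine in $\zeta$, takes the value $a$ at $0$, and has derivative
\begin{align}\label{eq.D0}
\partial_sD(0,s;\zeta)=\sum_{t\in T}a_te^{ts/2}+\sum_{j\in J}h_j(u_j+v_js)e^{(1-j)s}-h_me^{(1-m)s}.
\end{align}
The exponents are distinct and $h_j\ne0$. So the part of $D(0,\cdot\,;\zeta)$ that is linear in $\zeta$ runs bijectively through the solutions of the equation $W(\partial_s)\partial_sy=0$, which has order $N$. These solutions correspond bijectively to their initial data at $0$, which gives the first claim.

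At $\zeta_0$, the derivatives of (\ref{eq.D0}) of orders $0,\dots,N-2$ vanish at $s=0$. Applying the monic operator $W(\partial_s)$ to (\ref{eq.D0}) at $s=0$ therefore gives $\partial_s^ND(0,0;\zeta_0)=-h_mW(1-m)$. Applying $Q(\partial_s)$ instead, where $Q(z)=W(z)/(z-1+j)$ has degree $N-2$, gives $h_jv_jQ'(1-j)=h_mQ(1-m)$. Since $Q'(1-j)=W''(1-j)/2$, this says that $v_j=w_j$. \qed

\medskip
For comparison, we record the leading terms of the result of Huang et al.\ \cite{Huang}. They also give the next term in each case, and the corresponding expansions of the pdf.

\begin{theorem}[\cite{Huang}]\label{th.old}
Fix $x\in\R$ and $t>0$. If $t\ne2$, $c_n=\sigma^2tb_n^{t-2}$ and $d_n=b_n^t$, then
\[
\PP(M_n^t\le c_nx+d_n)=\Lambda(x)-\tfrac12\Lambda'(x)\big[1+x+\tfrac12(t-2)x^2\big]\e+O(\e^2).
\]
If $t=2$, $c_n=2\sigma^2(1+\sigma^2b_n^{-2})$ and $d_n=b_n^2+2\sigma^4b_n^{-2}$, then
\[
\PP(M_n^2\le c_nx+d_n)=\Lambda(x)+\tfrac14\Lambda'(x)\big(x^2+x+\tfrac12\big)\e^2+O(\e^3).
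\]
\end{theorem}

\section{Main result}
\label{sec3}

We start with a single power. For $t>0$ and real $\beta,\gamma$, put
\begin{align}\label{eq.cd}
c_n=\sigma^2tb_n^{t-2}(1+\beta\e),\qquad d_n=b_n^t+\sigma^2tb_n^{t-2}\gamma\e .
\end{align}
The two normalizations of Theorem \ref{th.old} correspond to $\beta=\gamma=0$ and $\beta=\gamma=1/2$.

\begin{theorem}\label{th.1}
~\\
(i) Let $\theta_i(x)$, $i\ge1$, be the coefficient of $\e^i$ in the Taylor expansion of
\begin{align}\label{eq.gen}
\frac{v-1}\e-\frac12\log v-\log A\Big(\frac\e v\Big),\qquad v=\Big(1+\frac{t\e\xi}2\Big)^{2/t},\quad\xi=x+\e(\beta x+\gamma),
\end{align}
and define $H_i$ by (\ref{eq.H}). For every fixed $K\ge0$,
\begin{align*}
\PP(M_n^t\le c_nx+d_n)&=\sum_{i=0}^KH_i(x)\e^i+O(\e^{K+1}),\\
\frac d{dx}\PP(M_n^t\le c_nx+d_n)&=\sum_{i=0}^KH_i'(x)\e^i+O(\e^{K+1}),
\end{align*}
uniformly in $x\in\R$ and in $(t,\beta,\gamma)$ in compact subsets of $(0,\infty)\times\R^2$. The second expansion also holds in $L^1(\R)$.\\
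(ii) Fix $P(x)=x^3+p_2x^2+p_1x+p_0$, and in (\ref{eq.cd}) take
\begin{gather*}
t=t_n=2+\e+\Big(\frac{p_2}3-\frac32\Big)\e^2,\\
\beta=\frac12-\frac\e4+\Big(\frac38-\frac{p_1}{12}\Big)\e^2,\qquad
\gamma=\frac12-\frac\e8+\Big(\frac{11}{48}-\frac{p_0}{12}\Big)\e^2.
\end{gather*}
Then, uniformly in $x\in\R$,
\begin{align*}
\PP(M_n^{t_n}\le c_nx+d_n)&=\Lambda(x)-\tfrac1{12}\Lambda'(x)P(x)\,\e^3+O(\e^4),\\
\frac d{dx}\PP(M_n^{t_n}\le c_nx+d_n)&=\Lambda'(x)-\tfrac1{12}(\Lambda'P)'(x)\,\e^3+O(\e^4).
\end{align*}
\end{theorem}

\begin{remark}\label{re.1}
Part (ii) gains a factor $1/\log n$ over the best rate in Theorem \ref{th.old}. The idea of cancelling an error term by an index depending on $n$ appears in Wadsworth et al.\ \cite{WTJ}.
\end{remark}

\begin{remark}\label{re.2}
Part (i) differs from some coefficients printed in the arXiv version of \cite{Huang}. For $t=2$ and $\beta=\gamma=1/2$ it gives $\theta_3=-\frac18(\frac43x^3+2x^2+2x+\frac73)$, so the term $-2x$ in their $B_2$ should be $+2x$. Likewise, the term $(t-2)x^2$ outside the bracket in their $P_1$ should be halved. Both corrections can be read off from (\ref{eq.three}) below.
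\end{remark}

Next we turn to several powers. In the following two theorems $T$ and $r$ are fixed, and $J,m,N,\nu,\kappa,w_j$ are the quantities in (\ref{eq.N}) and (\ref{eq.kappa}).

\begin{theorem}\label{th.2}
For every real monic polynomial $P$ of degree $N$, there are $g_n\in\cG(T,r)$ for which (\ref{eq.cdf}) and (\ref{eq.L1}) hold for all $K$, with $H_i=0$ for $1\le i<\nu$ and $H_\nu=\kappa\Lambda'P$. In particular, uniformly in $x\in\R$,
\[
\PP(g_n(M_n)\le x)=\Lambda(x)+\kappa\Lambda'(x)P(x)\e^\nu+O(\e^{\nu+1}).
\]
\end{theorem}

Our principal result is that no member of $\cG(T,r)$ does better. With $P$ running over the real monic polynomials of degree $N$, put
\[
\mu_N=\min_P\,\sup_{x\in\R}\Lambda'(x)|P(x)|,\qquad\mu_N^*=\min_P\,\frac12\int_\R|(\Lambda'P)'(x)|\,dx .
\]
Each is the distance, in a norm, from $x^N$ to the polynomials of lower degree. So both minima exist and are positive.

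\begin{theorem}\label{th.3}
~\\
(i) Suppose that $g_n\in\cG(T,r)$ and $\Delta_n(g_n)=O(\e^\nu)$ along an infinite set of $n$. For large $n$ in this set, $g_n$ has exactly $r$ free indices, and they are
\begin{align}\label{eq.ind}
2-2j+2w_j\e^{m-j}+O(\e^{m-j+1}),\quad j\in J.
\end{align}
Moreover, there are a subsequence and a monic polynomial $P$ of degree $N$ such that
\begin{align}\label{eq.lim}
\e^{-\nu}\big[\PP(g_n(M_n)\le x)-\Lambda(x)\big]\to\kappa\Lambda'(x)P(x)\quad\mbox{for every }x\in\R.
\end{align}
(ii) As $n\to\infty$,
\begin{align}\label{eq.opt}
\inf_{g\in\cG(T,r)}\Delta_n(g)\sim\frac{|\kappa|\,\mu_N}{(\log n)^\nu},\qquad
\inf_{g\in\cG(T,r)}\Delta_n^*(g)\sim\frac{|\kappa|\,\mu_N^*}{(\log n)^\nu}.
\end{align}
(iii) For every fixed $k\ge1$,
\begin{align}\label{eq.3k}
\inf_{a,a_i,t_i\in\R}\ \sup_{x\in\R}\Big|\PP\Big(a+\sum_{i=1}^ka_iM_n^{t_i}\le x\Big)-\Lambda(x)\Big|
\sim\frac{|h_k|\,(k!)^2}{(2k+1)!}\,\frac{\mu_{2k+1}}{(\log n)^{3k}}.
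\end{align}
The same holds in total variation, with $\mu^*_{2k+1}$ in place of $\mu_{2k+1}$.
\end{theorem}

\begin{remark}\label{re.3}
If all $k$ indices are prescribed, then $\nu=m+k\le2k$, with equality only for $T=\{2-2j:0\le j<k\}$. In particular, over all normalizing constants, the least Kolmogorov error of $M_n^t$ is asymptotic to $|t-2|\mu_2/(4\log n)$ for fixed $0<t\ne2$, and to $\mu_2/(4\log^2n)$ for $t=2$. When $t$ is optimized too, it is asymptotic to $\mu_3/(12\log^3n)$, and Theorem \ref{th.1}(ii) attains this for a minimizing $P$.
\end{remark}

Finally, these conclusions extend to other distributions.

\begin{theorem}\label{th.4}
Let $F$ be absolutely continuous, and suppose that for all large $x$
\[
1-F(x)=C\int_{cx^\rho}^\infty v^\alpha e^{-v}\,dv,\qquad C,c,\rho>0,\quad-1<\alpha\le1,\quad\alpha\ne0.
\]
Let $\e\to0$ solve $nC\e^{-\alpha}e^{-1/\e}=1$, and define $h_j$ by (\ref{eq.h}) with this $\alpha$. Then Theorems \ref{th.2} and \ref{th.3} hold with $|M_n|^{\rho/2}$ in place of $M_n$. In particular, (\ref{eq.3k}) holds for $|M_n|$.
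\end{theorem}

\begin{remark}\label{re.4}
This covers the generalized Maxwell densities proportional to $x^\rho e^{-cx^\rho}$ with $\rho\ge1$, and the general error densities proportional to $e^{-c|x|^\rho}$ with $\rho\ge1/2$, $\rho\ne1$. For the normal distribution, $\rho=2$ and $\alpha=h_2=-1/2$. Two powers then give an error asymptotic to $\mu_5/(60\log^6n)$, compared with the order $(\log n)^{-3}$ in \cite{ZX}. Also, every combination of $1$, $x^2$ and $\log x$ has Kolmogorov error at least of order $(\log n)^{-4}$. So the order $1/n$ stated in \cite{Shek} for the negative logarithm of the leading tail term cannot hold uniformly for normal samples.
\end{remark}

\section{Numerical analysis}
\label{sec4}

We evaluate the constants of Theorem \ref{th.3} for the Maxwell distribution. From (\ref{eq.h}) with $\alpha=1/2$,
\[
h_1=-\tfrac12,\qquad h_2=\tfrac12,\qquad h_3=-\tfrac34 .
\]
When all $k$ indices are free, (\ref{eq.kappa}) reduces to $w_j=-(k-j)\binom kj^2h_k/h_j$. Table \ref{tab.1} lists the exact values for several classes with at most three terms. Its first two rows belong to the setting of Theorem \ref{th.old}.

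\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccrl}
\hline
$T$ & $r$ & $N$ & $\nu$ & $\kappa$ & free indices, leading terms\\
\hline
$\{1\}$ & 0 & 2 & 1 & $1/4$ & \\
$\{2\}$ & 0 & 2 & 2 & $1/4$ & \\
$\emptyset$ & 1 & 3 & 3 & $-1/12$ & $2+\e$\\
$\{2,0\}$ & 0 & 3 & 4 & $1/6$ & \\
$\{2\}$ & 1 & 4 & 5 & $-1/24$ & $4\e$\\
$\emptyset$ & 2 & 5 & 6 & $1/60$ & $2-2\e^2,\ \ 8\e$\\
$\{2,0,-2\}$ & 0 & 4 & 6 & $3/16$ & \\
$\emptyset$ & 3 & 7 & 9 & $-3/560$ & $2+\frac92\e^3,\ \ -54\e^2,\ \ -2+27\e$\\
\hline
\end{tabular}
\caption{The least Kolmogorov error in $\cG(T,r)$ is asymptotic to $|\kappa|\mu_N\e^\nu$.}
\label{tab.1}
\end{table}

Since $\Lambda'(x)\le e^{-|x|}$, the choice $P(x)=x^N$ gives $\mu_N\le(N/e)^N$. For $n=10^6$ we have $\e\approx0.0654$. The resulting bounds for $|\kappa|\mu_N\e^\nu$ in the first three rows are about $9\times10^{-3}$, $6\times10^{-4}$ and $3\times10^{-5}$. These figures describe the leading terms only and are not finite-sample error bounds.

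\section{Proof of main result}
\label{sec5}

\noindent\textbf{Proof of Theorem \ref{th.1}.} (i) The increasing function $g_n(x)=(x^t-d_n)/c_n$ satisfies the hypothesis of Lemma \ref{le.3} with
\[
G(\e,s)=\frac{E(t/2,s)-\gamma\e^2}{1+\beta\e}.
\]
The equation $G(\e,s)=\e x$ means $e^s=v$. By (\ref{eq.tail}), $\Theta(\e,\e x)/\e$ is therefore the expression in (\ref{eq.gen}). Lemma \ref{le.3} gives every claim except the uniform bound for the pdf on $|x|>\omega$. There the $H_i'$ are uniformly negligible, so it suffices to show the same for $f_n$.

We have $f_n(x)=0$ when $c_nx+d_n\le0$. At $x=G(\e,s)/\e$, (\ref{eq.pdf}) and (\ref{eq.bn}) give
\[
f_n(x)=(1+\beta\e)\,F^{n-1}(b_ne^{s/2})\exp\Big(\frac{(3-t)s}2-\frac{e^s-1}\e\Big).
\]
If $x>\omega$, then $s\ge\sqrt\e/2$, and $f_n(x)\le2e^{-s/(2\e)}$ is negligible. If $x<-\omega$, then $s<0$ and $F^n(b_ne^{s/2})\le\Lambda(C_0-\omega)$, with $C_0$ as in the proof of Lemma \ref{le.3}. Since $F(b_ne^{s/2})\le\min\{1,(e^s/\e)^{3/2}\}$, we also have $F^{n/2-1}(b_ne^{s/2})\le(e^s/\e)^{t/2}$. Thus
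\[
f_n(x)\le2\e^{-t/2}e^{1/\e}\Lambda(C_0-\omega)^{1/2},
\]
which is negligible. These bounds are uniform on compact sets of parameters.

(ii) With the stated $t,\beta,\gamma$, the function $G$ is still smooth in $(\e,s)$. So Lemma \ref{le.3} and the preceding bounds apply, and it remains to compute $\theta_1,\theta_2,\theta_3$. We have
\[
A(w)=1+\frac w2-\frac{w^2}4+\frac{3w^3}8+O(w^4),\qquad\log A(w)=\frac w2-\frac{3w^2}8+\frac{13w^3}{24}+O(w^4).
\]
With $\lambda=t/2$, the expression in (\ref{eq.gen}) equals, for bounded $\lambda$ and $\xi$,
\begin{align}
\notag&\xi+\e\Big[\frac{(1-\lambda)\xi^2}2-\frac\xi2-\frac12\Big]
+\e^2\Big[\frac{(1-\lambda)(1-2\lambda)\xi^3}6+\frac{\lambda\xi^2}4+\frac\xi2+\frac38\Big]\\
&+\e^3\Big[\frac{(1-\lambda)(1-2\lambda)(1-3\lambda)\xi^4}{24}-\frac{\lambda^2\xi^3}6-\frac{(1+\lambda)\xi^2}4-\frac{3\xi}4-\frac{13}{24}\Big]+O(\e^4).\label{eq.three}
\end{align}
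For $\lambda=1+\e/2+(p_2/6-3/4)\e^2$, this becomes
\[
\frac\xi{A(\e)}-\log A(\e)-\frac{\e^3}{12}(\xi^3+p_2\xi^2)+O(\e^4).
\]
The choice of $\beta$ and $\gamma$ gives $\xi=A(\e)[x+\log A(\e)]-\e^3(p_1x+p_0)/12+O(\e^4)$. Hence $\theta_1=\theta_2=0$ and $\theta_3=-P/12$, as required. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th.2}.} Write $P(x)=\sum_{i=0}^Np_ix^i$ with $p_N=1$. By Lemma \ref{le.6}(ii) and the implicit function theorem, there is a smooth $\zeta(\e)$ near $\e=0$ with $\zeta(0)=\zeta_0$ and
\[
\partial_s^iD(\e,0;\zeta(\e))=-i!\,\kappa\,p_i\,\e^{N-i},\quad0\le i<N.
\]
Since $\partial_s^ND(0,0;\zeta_0)=-N!\,\kappa$, Taylor's formula in $s$ gives
\[
D(\e,s;\zeta(\e))=-\kappa\sum_{i=0}^Np_i\e^{N-i}s^i+O\big((|\e|+|s|)^{N+1}\big).
\]
Take $g_n=g_{n,\zeta(\e)}$ and $G(\e,s)=\Phi(\e,s)+\e^mD(\e,s;\zeta(\e))$. As $N\ge2$, we have $G=s+O(\e^2+s^2)$, so Lemma \ref{le.3} applies. Using $s(\e,z)=z+O(\e^2+z^2)$, we find
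\[
\Theta(\e,z)-z=-\e^mD(\e,s(\e,z);\zeta(\e))=\kappa\,\e^m\sum_{i=0}^Np_i\e^{N-i}z^i+O\big((|\e|+|z|)^{\nu+2}\big).
\]
Therefore $\theta_i=0$ for $1\le i<\nu$ and $\theta_\nu=\kappa P$. The result follows from (\ref{eq.H}). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th.3}.} We show that $g_n$ must be one of the functions $g_{n,\zeta}$ of Lemma \ref{le.6}. The use of interpolation and zero counting for exponential sums is classical; see Braess \cite{Braess}.

(i) Put $q_n(x)=g_n(b_ne^{\e x/2})$, so that $q_n\in\cE_{|T|+r}$ and $g_n(M_n)=q_n(Z_n)$. Let $e_n=\e^{-\nu}(q_n-\psi_n)$. By Lemma \ref{le.5}, $e_n(x)=O(\e^{-1/2})$ for fixed $x$. Let $\delta$ denote the forward difference with step one, and put
\[
y_n=\big(\e^{N-i}\,\delta^ie_n(0)\big)_{0\le i<N}.
\]
Then $y_n=O(\e^{1/2})$. For $g_{n,\zeta}$, the function corresponding to $e_n$ is $\e^{-N}D(\e,\e x;\zeta)$. The vector corresponding to $y_n$ is $Y(\e,\zeta)$, where $Y_0(\e,\zeta)=D(\e,0;\zeta)$ and
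\[
Y_i(\e,\zeta)=\int_{[0,1]^i}\partial_s^iD\big(\e,\e(\tau_1+\dots+\tau_i);\zeta\big)\,d\tau_1\cdots d\tau_i,\quad1\le i<N.
\]
The map $Y$ is smooth, and $Y(0,\cdot)$ is the affine bijection of Lemma \ref{le.6}(ii). Apply the inverse function theorem to $(\e,\zeta)\mapsto(\e,Y(\e,\zeta))$ at $(0,\zeta_0)$. For large $n$ it yields $\zeta_n$ with
\begin{align}\label{eq.zeta}
Y(\e,\zeta_n)=y_n,\qquad|\zeta_n-\zeta_0|\le C(\e+|y_n|).
\end{align}
Thus $q_n(x)-g_{n,\zeta_n}(b_ne^{\e x/2})$ vanishes at $x=0,1,\dots,N-1$. This difference lies in $\cE_{|T|+2r}=\cE_{N-1}$, so it vanishes identically. Hence $g_n=g_{n,\zeta_n}$ with $\zeta_n\to\zeta_0$.

Since $\partial_sD(0,0;\zeta_0)=0$, it follows that
\[
q_n'(x)=\partial_s\Phi(\e,\e x)+\e^m\partial_sD(\e,\e x;\zeta_n)\to1
\]
uniformly on $I_{\nu+1}$. So $q_n$ is strictly increasing there, and (\ref{eq.pois}) and (\ref{eq.Ic}) give
\begin{align}\label{eq.mono}
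\PP(g_n(M_n)\le q_n(x))=\Lambda(\psi_n(x))+O(\e^{\nu+1})\quad\mbox{uniformly on }I_{\nu+1}.
\end{align}
Combined with $\Delta_n(g_n)=O(\e^\nu)$, this improves the bound on $e_n$ to $e_n(x)=O(1)$ for fixed $x$. Then $y_n=O(\e)$, and (\ref{eq.zeta}) gives $\zeta_n=\zeta_0+O(\e)$. Now (\ref{eq.ind}) follows from Lemma \ref{le.6}.

Next, $e_n^{(N)}(x)=\partial_s^ND(\e,\e x;\zeta_n)\to-N!\,\kappa$ locally uniformly. Choose a subsequence along which $e_n(0),\dots,e_n(N-1)$ converge. By Lagrange's interpolation formula with remainder, $e_n\to-\kappa P$ locally uniformly, where $P$ is monic of degree $N$. In particular, $q_n$ tends to the identity locally uniformly. Given $x$, choose $x_n\to x$ with $q_n(x_n)=x$. Then
\[
\psi_n(x_n)=x-\e^\nu e_n(x_n)=x+\kappa P(x)\e^\nu+o(\e^\nu),
\]
and (\ref{eq.mono}) at $x_n$ proves (\ref{eq.lim}).

(ii) Theorem \ref{th.2}, with a minimizing $P$, gives both upper bounds in (\ref{eq.opt}). For either lower bound, choose $g_n$ whose error is within $o(\e^\nu)$ of the infimum. Since $\Delta_n\le\Delta_n^*$, we have $\Delta_n(g_n)=O(\e^\nu)$ in both cases. By (i), every subsequence has a further subsequence on which (\ref{eq.lim}) holds for some $P$. The supremum norm of the left side of (\ref{eq.lim}) is $\e^{-\nu}\Delta_n(g_n)$, and half its total variation is $\e^{-\nu}\Delta_n^*(g_n)$. Both functionals are lower semicontinuous under pointwise convergence. Hence
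\[
\liminf_{n\to\infty}\e^{-\nu}\Delta_n(g_n)\ge|\kappa|\mu_N\qquad\mbox{and}\qquad\liminf_{n\to\infty}\e^{-\nu}\Delta_n^*(g_n)\ge|\kappa|\mu_N^* .
\]
As $\e\sim1/\log n$, this proves (\ref{eq.opt}).

(iii) For $T=\emptyset$ and $r=k$ we have $J=\{0,\dots,k-1\}$, $m=k$, $N=2k+1$, $\nu=3k$ and $W(1-k)=(k!)^2$. The functions in (\ref{eq.3k}) lie in $\cG(\emptyset,k)$, so (ii) gives the lower bounds. By (\ref{eq.ind}) and $w_j\ne0$, the functions supplied by Theorem \ref{th.2} have no zero index for large $n$. They therefore contain no logarithm, and they give the upper bounds. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th.4}.} Suppose that the tail formula holds for $x\ge x_0>0$. Replace each observation below $x_0$ by an independent uniform variable on $(0,x_0)$. This changes $|M_n|$ with probability at most $F(x_0)^n$, which is negligible. So we may assume that $X_i>0$.

Put $b_n=(c\e)^{-1/2}$. For $|s|\le1$ and large $n$,
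\[
n\,\PP\big(X_1^{\rho/2}>b_ne^{s/2}\big)=nC\int_{e^s/\e}^\infty v^\alpha e^{-v}dv=\exp\Big(\alpha s-\frac{e^s-1}\e\Big)A(\e e^{-s}).
\]
So Lemma \ref{le.1} holds for the variables $X_i^{\rho/2}$ on $|s|\le1$, with the present $\alpha$ and the same proof. Again $\e\sim1/\log n$. The proofs of Lemmas \ref{le.3}--\ref{le.6} and Theorems \ref{th.2} and \ref{th.3} use the distribution only through these facts and through $h_j\ne0$, which Lemma \ref{le.2} provides. They therefore apply without change. The last assertion follows by rescaling the indices $t_i$. \qed

\end{document}
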